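# Variational Convexity of Subsmooth Functions as Convexity in Bi-Lipschitz Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational convexity asks that a subgradient mapping agree, near one point of its graph, with that of a convex function. How much does such agreement say about the functions themselves? An answer is given for subsmooth Lipschitz functions on $\mathbb R^n$, a class that includes the finite weakly convex and lower-$\mathcal C^1$ functions. Two such functions have the same subgradient graph near a stationary pair $(\bar x,0)$, with equal values on it, exactly when they differ by a local bi-Lipschitz change of variables that fixes the nearly stationary points. In this class, variational convexity for the zero subgradient is therefore ordinary convexity in such coordinates. The change of variables cannot always be $\mathcal C^1$, and without subsmoothness even a homeomorphism may fail to exist. Applications include a Morse lemma for nondegenerate stationary points on identifiable manifolds, and the local convexification of variationally convex smooth programs under Robinson's constraint qualification.

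**Keywords:** *variational convexity, bi-Lipschitz equivalence, identifiable sets, nonsmooth Morse lemma, hidden convexity, tilt stability.*

## 1 Introduction

Let $f:\mathbb R^n\to(-\infty,\infty]$ be lower semicontinuous (lsc), and let $\hat\partial f(x)$ and $\partial f(x)$ be its sets of regular and general subgradients, as in [15]. Rockafellar [14] calls $f$ *variationally convex* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if there are an open convex neighborhood $X\times V$ of $(\bar x,\bar v)$ and an lsc convex function $\hat f\le f$ on $X$ with the following property. Within $X\times V$, the graph of $\partial\hat f$ coincides with the part of the graph of $\partial f$ where $f(x)<f(\bar x)+\varepsilon$, for some $\varepsilon>0$, and $f=\hat f$ on that common graph. Variational *strong* convexity requires $\hat f$ to be strongly convex.

Subtracting a linear function reduces everything to $\bar v=0$, which we assume throughout. Our functions will be continuous near $\bar x$ relative to their domains, so the restriction on $f(x)$ can be dropped. By [14, Theorem 1], when $0\in\hat\partial f(\bar x)$, variational convexity is then equivalent to monotonicity of $\partial f$ near $(\bar x,0)$. It is also equivalent to the existence of $\rho>0$ and a neighborhood $X$ of $\bar x$ such that
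$$f(x')\ge f(x)+v\cdot(x'-x)\quad\text{when } x,x'\in X,\ v\in\partial f(x),\ |v|\le\rho. \tag{1.1}$$
The same holds for the strong versions with modulus $\sigma$, with $\frac\sigma2|x'-x|^2$ added on the right [14, Theorem 2].

These conditions involve only the small subgradients, which occur on the sets of *nearly stationary points*
$$S_\rho(f)=\{\,x\mid \exists\, v\in\partial f(x),\ |v|\le\rho\,\}.$$
Such sets can be very thin, and $f$ need not be convex away from them. The first example in [14] is $f(x)=1-e^{-|x|}$, which is concave on each side of the origin. Yet this function is just $|y|$ in the coordinate $y=\operatorname{sgn}(x)(1-e^{-|x|})$.

Is that an accident? More generally, *how much of a function is determined by a localization of its subgradient mapping?* We answer this within a standard class of functions.

**Definition 1** (subsmoothness). *A function $f$ is subsmooth at $\bar x$ if it is Lipschitz continuous near $\bar x$ and, for every $\varepsilon>0$, there is a neighborhood $X$ of $\bar x$ such that*
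$$f(x')\ge f(x)+v\cdot(x'-x)-\varepsilon|x'-x|\quad\text{when } x,x'\in X,\ v\in\partial f(x). \tag{1.2}$$

This property, also known as approximate convexity [2, 3], implies $\partial f(\bar x)=\hat\partial f(\bar x)$. It holds for all lower-$\mathcal C^1$ functions. Among them are the finite weakly convex functions and the compositions of finite convex functions with $\mathcal C^1$ mappings.

**Definition 2** (variational equivalence). *Functions $f$ and $g$, continuous near $\bar x$, are variationally equivalent at $\bar x$ for $0$ if $\operatorname{gph}\partial f$ and $\operatorname{gph}\partial g$ coincide in a neighborhood of $(\bar x,0)$, and $f(x)=g(x)$ for the pairs $(x,v)$ in that common piece.*

By a *change of variables* at $\bar x$ we mean a bijection $\Phi$ between open neighborhoods of $\bar x$ such that $\Phi(\bar x)=\bar x$ and both $\Phi$ and $\Phi^{-1}$ are Lipschitz continuous. Our main results follow, with proofs in Section 2.

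**Theorem 1** (what a localization determines). *Let $f$ and $g$ be subsmooth at $\bar x$, with $0\in\partial f(\bar x)\cap\partial g(\bar x)$. The following are equivalent:*

(a) *$f$ and $g$ are variationally equivalent at $\bar x$ for $0$;*

(b) *for some $\rho>0$, $f=g$ at all points of $S_\rho(f)\cup S_\rho(g)$ near $\bar x$;*

(c) *$f=g\circ\Phi$ near $\bar x$ for a change of variables $\Phi$ which, for some $\rho>0$, fixes all points of $S_\rho(f)$ near $\bar x$.*

No convexity or prox-regularity is assumed, and $\bar x$ may be a saddle point. When $g$ is convex, the theorem adds a new condition to the list of equivalences in [14], and $\Phi$ can be written down.

**Theorem 2** (variational convexity as convexity in other coordinates). *Let $f$ be subsmooth at $\bar x$, with $0\in\partial f(\bar x)$. The following are equivalent:*

(a) *$f$ is variationally convex at $\bar x$ for $0$;*

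(b) *$f=g\circ\Phi$ near $\bar x$, where $g$ is finite and convex near $\bar x$ and $\Phi$ is as in Theorem 1(c).*

*The equivalence persists with variational strong convexity in* (a) *and strong convexity in* (b), *with the same modulus.*

*Moreover, suppose (1.1) holds on a closed ball $X$ centered at $\bar x$, around which $f$ has Lipschitz constant $L\ge\rho$. Then* (b) *holds with*
$$g(x)=\min_{p\in X}\{f(p)+\rho|x-p|\},\qquad \Phi(x)=x+\frac{f(x)-g(x)}{\rho^2}\,\nabla g(x), \tag{1.3}$$
*where $\Phi(x)=x$ if $f(x)=g(x)$, and the gradient exists otherwise. Near $\bar x$, the mappings $\Phi$ and $\Phi^{-1}$ have Lipschitz constants $3L/\rho$ and $8L/\rho$, whatever the dimension.*

In particular, near $\bar x$ the level sets of $f$ are images of convex sets under a single bi-Lipschitz mapping.

For the next result, recall from [4, 5] that a smooth manifold $N\ni\bar x$ is *identifiable* at $\bar x$ for $0$ if $f|_N$ is smooth and, for some $\rho>0$, $S_\rho(f)\subset N$ near $\bar x$. Smooth means $\mathcal C^\infty$ here.

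**Theorem 3** (a Morse lemma). *Let $f$ be subsmooth at $\bar x$, with $0\in\partial f(\bar x)$ and an identifiable manifold $N$ at $\bar x$ for $0$. Suppose the Hessian of $f|_N$ at $\bar x$ is nonsingular, with $k$ negative and $l$ positive eigenvalues. Then there are bi-Lipschitz coordinates $(y_-,y_+,z)\in\mathbb R^k\times\mathbb R^l\times\mathbb R^{n-k-l}$ centered at $\bar x$ in which*
$$f=f(\bar x)-|y_-|^2+|y_+|^2+|z|. \tag{1.4}$$
*If $f:\mathbb R^n\to\mathbb R$ is semialgebraic and subsmooth at every point, then for almost every $v$ the function $f(x)-v\cdot x$ has such a normal form at each of its stationary points.*

Three examples in the plane mark the limits of these results. The claims about the first two are verified at the end of Section 2.

First, *smooth coordinates do not suffice*. For $a>1$ the function
$$f(x)=|x|^2+\max\{0,\ |x_2|-ax_1^2\} \tag{1.5}$$
is a maximum of three quadratics, and it is variationally strongly convex at $0$ for $0$. No $\mathcal C^1$ diffeomorphism makes it convex near $0$. In fact, for any change of variables that makes it convex, the Lipschitz constants of $\Phi$ and $\Phi^{-1}$ have product at least $a$. Since $L/\rho=4a$ is admissible here, the constants in Theorem 2 must grow with $L/\rho$. We have not determined the exact rate.

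Second, *Lipschitz continuity cannot replace subsmoothness*. With $r_k=4^{-k}$, the Lipschitz function
$$f(x)=\max\{|x_1|,|x_2|\}+3\sum_{k\ge1}\max\{0,\ r_k-|x_1-4r_k|-|x_2|\} \tag{1.6}$$
is variationally strongly convex at $0$ for $0$. No homeomorphism makes it convex near $0$.

Third, *the fixed-point clause is needed for the converse implications*. The polynomial $f(x)=x_1^4+8x_1^2x_2^2+x_2^4$ equals $|\Phi(x)|^4$ for the change of variables $\Phi(x)=f(x)^{1/4}x/|x|$. Its Hessian is indefinite along the diagonal away from $0$, so it is not variationally convex at $0$.

Earlier work relates variational convexity to convexity in other ways. Khanh, Mordukhovich and Phat [9] showed that, under prox-regularity and prox-boundedness, it amounts to local convexity of Moreau envelopes. Those envelopes are smooth and cannot serve as $g$ in Theorem 2, as $f(x)=|x|$ already shows. Phat and Rockafellar [12] showed that a locally Lipschitz function is convex near $\bar x$ exactly when it is variationally convex there for *every* subgradient. Theorem 2 describes what a single subgradient gives. Representations $f=g\circ\Phi$ with $g$ convex are taken as a hypothesis, under the name of hidden convexity, in [6].

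Condition (b) of Theorem 1 says that $f$ and $g$ agree on a common identifiable set in the sense of Drusvyatskiy and Lewis [5]. They showed that such a set captures the subgradient graph locally, which is close to the implication (b) ⇒ (a). Lewis and Tian [10] showed that it decides local optimality, quadratic growth and the Kurdyka–Łojasiewicz property, and our Lemma 1 is a version of their linear growth theorem. The new step is (b) ⇒ (c): for subsmooth functions, the restriction to an identifiable set decides the whole bi-Lipschitz type.

Topological normal forms like (1.4) are known for nondegenerate continuous selections of finitely many smooth functions [1, 8]. Theorem 3 needs no such representation and gives bi-Lipschitz coordinates. This finer equivalence has continuous moduli even among polynomials [7]. The deformation in our proof adapts the path method of Moser and Palais [11]. Section 3 turns to problems with constraints.

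## 2 The proofs of Theorems 1, 2 and 3

We take $\bar x=0$ and $f(0)=0$, and write $\mathbb B$ for the closed unit ball. Two standard facts about a locally Lipschitz function $\varphi$ will be used [15, Chapters 9 and 10]. If $p$ locally minimizes $\varphi+\rho|x-\cdot\,|$, then
$$\text{some } v\in\partial\varphi(p)\text{ has } |v|\le\rho \text{ and } v\cdot(x-p)=\rho|x-p|. \tag{2.1}$$
Along a $\mathcal C^1$ curve $\gamma$, for almost every $t$,
$$\tfrac{d}{dt}\varphi(\gamma(t))\ge\min\{\,w\cdot\gamma'(t)\mid w\in\partial\varphi(\gamma(t))\}. \tag{2.2}$$

**Theorem 3 from Theorem 1.** Since $0\in\hat\partial f(0)$, the origin is a critical point of $f|_N$. The classical Morse lemma on $N$ gives smooth coordinates in which $N=\{z=0\}$ and $f=-|y_-|^2+|y_+|^2$ on $N$. By the chain rule, subsmoothness and identifiability survive this smooth change.

Let $g$ be the right side of (1.4). It is weakly convex, $0\in\partial g(0)$, and $S_\rho(g)\subset N$ for $\rho<1$. Thus Theorem 1(b) holds, and (c) gives (1.4).

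For the semialgebraic statement, put $f_v(x)=f(x)-v\cdot x$. By [4, Corollary 4.8], for almost every $v$, each stationary point $\hat x$ of $f_v$ has an analytic identifiable manifold $N$. There is also an analytic mapping $w\mapsto x(w)\in N$, defined near $v$, with $x(v)=\hat x$ and $w\in\partial f(x(w))$.

Let $G$ be the gradient of $f_v|_N$, and let $P(x)$ be the orthogonal projection onto the tangent space of $N$ at $x$. All subgradients of $f$ are regular, so
$$G(x(w))=P(x(w))(w-v).$$
Differentiating at $w=v$ shows that the Hessian of $f_v|_N$ at $\hat x$ maps onto the tangent space. It is therefore nonsingular, and the first part applies.

**Theorem 2 from Theorem 1.** If (a) holds, the convex function $\hat f\le f$ is finite near $0$, hence subsmooth there. It is variationally equivalent to $f$, so Theorem 1 gives (b) with $g=\hat f$.

Suppose (b) holds. Since $0\in\hat\partial f(0)$ and $\Phi^{-1}$ is Lipschitz, we have $g(y)\ge g(0)-o(|y|)$, so $0\in\partial g(0)$. By Theorem 1, $\partial f$ agrees with $\partial g$ near $(0,0)$ and is monotone there. Then (a) follows from [14, Theorem 1]. The strong version follows in the same way from [14, Theorem 2].

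It remains to justify (1.3). Let $X=\delta\mathbb B$ and $\kappa=L/\rho$. The function $g$ is $\rho$-Lipschitz, and (1.1) gives $0\le g\le f$ on $X$, with $g=f$ on $S_\rho(f)\cap X$.

For $|x|<\delta/2$, a minimizer $p$ in (1.3) satisfies $\rho|x-p|\le g(x)\le\rho|x|$, so it is interior to $X$. Take $v$ as in (2.1). By (1.1),
$$f(p)+v\cdot(y-p)\le g(y)\le f(p)+\rho|y-p|\quad\text{for all } y, \tag{2.3}$$
with equalities at $y=x$. Thus $g$ has an affine support at each such $x$ and is convex near $0$.

Put $h(x)=(f(x)-g(x))/\rho$. If $h(x)>0$, then $t=|x-p|>0$ and $v=\rho u$, where $u=(x-p)/t$. By (2.3), $\nabla g(x)=\rho u$ and
$$g(p+su)=f(p)+\rho s\quad\text{for } s\ge0.$$
Consequently $\Phi(x)=x+h(x)u$ satisfies $g(\Phi(x))=f(x)$. Also $h(x)\le(\kappa-1)t$ and $t\le|x|$. We may therefore keep $x$ so close to $0$ that $p$ and the segment $[x,\Phi(x)]$ lie in a ball where (1.2) holds with $\varepsilon=\rho/2$.

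Consider two points $x,x'$ with corresponding data $h,p,t,u$ and $h',p',t',u'$, where $h\le h'$. If $h'=0$, both points are fixed by $\Phi$, so assume $h'>0$. If $h=0$, put $u=u'$; the formula $\Phi(x)=x+hu$ remains valid.

If $h>0$, then (1.1) gives $(u-u')\cdot(p-p')\ge0$. For unit vectors, $(u-u')\cdot(su-s'u')=\frac{s+s'}2|u-u'|^2$. Hence
$$\min\{s,s'\}\,|u-u'|\le|(p+su)-(p'+s'u')|\quad\text{for } s,s'\ge0.$$
Apply this with $(s,s')=(t,t')$ and with $(s,s')=(t+h,t'+h')$. Writing $\Delta=|\Phi(x)-\Phi(x')|$, we get
$$h|u-u'|\le(\kappa-1)|x-x'|,\qquad h|u-u'|\le\Delta. \tag{2.4}$$
Both inequalities are trivial when $h=0$. Now
$$\Phi(x)-\Phi(x')=x-x'+h(u-u')+(h-h')u',$$
and $|h-h'|\le(\kappa+1)|x-x'|$. So $\Delta\le(2\kappa+1)|x-x'|\le3\kappa|x-x'|$.

For the reverse estimate, let $z=x'+(h'-h)u'$. The last identity and (2.4) give $|z-x|\le2\Delta$. At any $y\in[x',z]$ we have $f(y)\ge g(y)=f(p')+\rho|y-p'|$. So (1.2) yields $w\cdot u'\ge\rho/2$ for every $w\in\partial f(y)$. By (2.2),
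$$\tfrac\rho2(h'-h)\le f(z)-f(x')=f(z)-f(x)+g(\Phi(x))-g(\Phi(x'))\le(2L+\rho)\Delta.$$
Hence $|x-x'|\le2\Delta+(h'-h)\le(4\kappa+4)\Delta\le8\kappa\Delta$. By invariance of domain, $\Phi$ maps a small open ball onto an open set. This proves Theorem 2.

**The proof of Theorem 1.** Clearly (a) implies (b).

Suppose (c) holds, and let $\lambda\ge1$ be a Lipschitz constant for $\Phi$. Then $f=g\circ\Phi=g$ on $S_\rho(f)$ near $0$. Let $w\in\hat\partial g(y)$, with $y=\Phi(x)$ near $0$ and $|w|<\rho/\lambda$. Then $x$ locally minimizes $f+\rho|x-\cdot\,|$, so $x\in S_\rho(f)$ by (2.1). It follows that $y=x$ and $g(y)=f(y)$. Passing to limits gives $f=g$ on $S_{\rho/(2\lambda)}(g)$ near $0$. Thus (c) implies (b).

From now on assume (b), so that $g(0)=0$. Choose $L\ge\rho$ and $\delta>0$ such that, around $\delta\mathbb B$, both functions are $L$-Lipschitz and satisfy (1.2) with $\varepsilon=\rho/4$, and such that $f=g$ on the compact set
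$$M=\delta\mathbb B\cap\big(S_\rho(f)\cup S_\rho(g)\big).$$
Let $d(x)=\operatorname{dist}(x,M)$. Since $0\in M$, we have $d(x)\le|x|$.

**Lemma 1.** *For every $x$ with $|x|\le\delta/3$ there is $p\in M$ such that*
$$\min\{f(x),g(x)\}\ge f(p)+\rho|x-p|. \tag{2.5}$$

**Proof.** Let $\varphi$ be whichever of $f,g$ is smaller at $x$. Let $p$ minimize $\varphi(p)+\rho|x-p|$ over $\delta\mathbb B$. The minimum is at most $\rho|x|$, while (1.2) at the origin gives $\varphi(p)\ge-\frac\rho4|p|$. Hence $|p|\le\frac83|x|<\delta$. By (2.1), $p\in M$, so $\varphi(p)=f(p)$. The minimum is also at most $\varphi(x)$, which gives (2.5). □

We can now deduce (a). Let $v\in\hat\partial f(x)$, with $|x|<\delta/3$ and $|v|<\rho/2$. Then $x\in M$ and $f(x)=g(x)$. For $y$ near $x$, let $p$ be given by Lemma 1 for $y$. We have
$$f(p)+\rho|y-p|\le f(x)+L|y-x|,\qquad f(p)\ge f(x)-\tfrac{3\rho}4|p-x|,$$
the latter by (1.2). Together these give $|p-x|\le4(1+L/\rho)|y-x|$. Therefore
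$$g(y)\ge f(p)+v\cdot(y-p)\ge g(x)+v\cdot(y-x)-o(|y-x|),$$
so $v\in\hat\partial g(x)$. Exchanging $f$ and $g$ and passing to limits proves (a).

To deduce (c), we construct a vector field along which both functions increase at a rate proportional to $d$.

**Lemma 2.** *There is a Lipschitz mapping $\xi:\mathbb R^n\to\mathbb R^n$ such that $|\xi|\le d$ and*
$$w\cdot\xi(y)\ge\tfrac\rho2\,d(y)\quad\text{when } |y|\le\delta/4,\ w\in\partial f(y)\cup\partial g(y). \tag{2.6}$$

**Proof.** The pairs $(x,p)$ in Lemma 1 form a compact set, so $p=p(x)$ can be chosen measurably [15, 14.6]. Put $u(x)=(x-p(x))/|x-p(x)|$ on $\frac\delta3\mathbb B\setminus M$, and $u=0$ elsewhere.

Let $c=\rho/(16L)$. For $y\notin M$, let $A(y)$ be the mean of $u$ over the ball $y+c\,d(y)\mathbb B$, and put $\xi(y)=d(y)A(y)$. On $M$ put $\xi=0$. Then $|\xi|\le d$.

Take $y,y'\notin M$ whose balls have radii $r\ge r'$. Both balls contain the ball of radius $r'-|y-y'|$ about $y'$, if that number is positive. Comparing volumes gives
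$$|A(y)-A(y')|\le 2n\,\frac{r-r'+|y-y'|}{r}\le\frac{4n|y-y'|}{c\,d(y)}.$$
Hence $|\xi(y)-\xi(y')|\le(1+4n/c)|y-y'|$. If one of the points lies in $M$, the same bound follows from $|\xi|\le d$.

For (2.6), let $y\notin M$ with $|y|\le\delta/4$. Let $x\in y+c\,d(y)\mathbb B$, so that $x\in\frac\delta3\mathbb B\setminus M$, and write $p=p(x)$. From $d(y)\le|x-p|+c\,d(y)$ we get $|x-y|\le\frac{\rho}{15L}|x-p|$.

Let $\varphi$ be $f$ or $g$, and let $w\in\partial\varphi(y)$. By (1.2), (2.5) and $\varphi(p)=f(p)$,
$$\begin{aligned} w\cdot(x-p)&\ge\varphi(y)-\varphi(p)-\tfrac\rho4|y-p|-L|x-y|\\ &\ge\varphi(x)-\varphi(p)-\tfrac\rho4|x-p|-\tfrac94L|x-y|\\ &\ge\big(\tfrac34-\tfrac3{20}\big)\rho\,|x-p|.\end{aligned}$$
Thus $w\cdot u(x)\ge\rho/2$ throughout the ball, and averaging gives (2.6). □

Let $\theta_t$ be the flow of $\xi$. It fixes $M$. By Gronwall's inequality, for $|t|\le1$ the mappings $\theta_t$ have a common Lipschitz constant $\Lambda$, and
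$$\tfrac13d(x)\le d(\theta_tx)\le3d(x),\qquad|\theta_tx|\le3|x|.$$
Put $f_s=(1-s)f+sg$ for $s\in[0,1]$. For $|x|\le\delta/12$, (2.2) and (2.6) give
$$f_s(\theta_{t'}x)-f_s(\theta_tx)\ge\tfrac\rho6\,d(x)\,(t'-t)\quad\text{when } -1\le t\le t'\le1. \tag{2.7}$$

Fix $s,s'\in[0,1]$ with $|s-s'|\le\rho/(12L)$. Since $f=g$ on $M$,
$$|f_s(x)-f_{s'}(x)|\le2L|s-s'|\,d(x)\le\tfrac\rho6\,d(x).$$
So for $x\notin M$ with $|x|\le\delta/12$, (2.7) provides a unique $\tau(x)\in[-1,1]$ such that
$$f_{s'}(\theta_{\tau(x)}x)=f_s(x). \tag{2.8}$$
Put $\tau=0$ on $M$, and define $\Psi(x)=\theta_{\tau(x)}x$. Then $\Psi$ fixes $M$, and $f_s=f_{s'}\circ\Psi$.

The function $\tau$ may vary rapidly near $M$, but the flow slows down there in the same proportion. Given $x,y\in\frac\delta{12}\mathbb B$, let $z=\theta_{\tau(y)}x$, so that $|z-\Psi(y)|\le\Lambda|x-y|$. By (2.7) and (2.8),
$$\begin{aligned}|\Psi(x)-z|&\le3d(x)\,|\tau(x)-\tau(y)|\le\tfrac{18}\rho\,|f_{s'}(\Psi(x))-f_{s'}(z)|\\ &\le\tfrac{18}\rho\big(|f_s(x)-f_s(y)|+|f_{s'}(\Psi(y))-f_{s'}(z)|\big)\\ &\le\tfrac{18L}\rho(1+\Lambda)\,|x-y|.\end{aligned}$$
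Thus $\Psi$ is Lipschitz.

Exchanging $s$ and $s'$ produces another Lipschitz mapping $\Psi'$. For $|x|\le\delta/36$, the time $-\tau(x)$ solves the equation defining $\Psi'(\Psi(x))$. By uniqueness, $\Psi'(\Psi(x))=x$, and likewise $\Psi(\Psi'(x))=x$. So $\Psi$ is a change of variables at $0$.

Finally, divide $[0,1]$ into finitely many steps of length at most $\rho/(12L)$ and compose the resulting mappings. This gives (c) and completes the proof of Theorem 1.

**The examples.** Consider (1.5), and let $v\in\partial f(x)$. There are $\mu\in[0,1]$ and $\eta=\pm1$, with $\eta x_2\ge0$, such that the quadratic
$$q(y)=|y|^2+\mu(\eta y_2-ay_1^2)$$
satisfies $q\le f$, $q(x)=f(x)$ and $\nabla q(x)=v$. In particular $|v_2|\ge\mu$. If $|v|\le\rho=1/(2a)$, then $q$ is strongly convex with modulus $1$. So the strong form of (1.1) holds, and $L=2$ is admissible near $0$.

Suppose $f=g\circ\Phi$ near $0$, with $g$ convex and
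$$m|x-y|\le|\Phi(x)-\Phi(y)|\le m'|x-y|.$$
Fix $\beta>1$, and let $E=\{f\le\beta s^2\}$ for small $s>0$. This set contains the discs of radius $as^2$ about $(\pm s,0)$, on which $f\le s^2+O(s^3)$. The convex set $\Phi(E)$ therefore contains the disc of radius $mas^2$ about every point of the segment joining $\Phi(-s,0)$ to $\Phi(s,0)$.

The preimage of that segment meets the line $x_1=0$. So $E$ contains a disc of radius $(m/m')as^2$ centered on this line. But $E$ meets the line only where $|x_2|\le\beta s^2$. Letting $\beta\to1$ gives $m'/m\ge a$.

If $\Phi$ were a $\mathcal C^1$ diffeomorphism, we could compose it with $\nabla\Phi(0)^{-1}$ and shrink the neighborhood to make $m'/m$ arbitrarily close to $1$. That is impossible when $a>1$.

In (1.6), the terms of the sum are supported on disjoint diamonds inside the sector $x_1>|x_2|$. At every $x\ne0$, the function decreases at rate at least $1/\sqrt2$ in some unit direction:

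- outside the diamonds, move toward the origin;
- inside a diamond, move vertically away from the $x_1$-axis;
- on the closed left half of its boundary, move horizontally to the left;
- on the rest of its boundary, move to the left along an edge.

Hence no $x\neq0$ has a subgradient of norm less than $1/\sqrt2$. Since $f(x)\ge|x|/\sqrt2$, the strong form of (1.1) holds near $0$ with $\rho=1/2$. However, the centers of the diamonds are strict local maximizers converging to $0$, and a convex function has no strict local maximizers.

## 3 Application to constrained minimization

Consider the problem of minimizing $f=f_0+\delta_C$, where
$$C=\{\,x\mid F(x)\in K\}.$$
Here $f_0$ and $F$ are $\mathcal C^1$, the set $K$ is closed and convex, and $\delta_C$ is the indicator of $C$. Robinson's constraint qualification at $\bar x\in C$ says that
$$y\in N_K(F(\bar x)),\ \ \nabla F(\bar x)^*y=0\quad\Longrightarrow\quad y=0. \tag{3.1}$$
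Theorem 2 does not apply directly, because $f$ takes the value $\infty$. The nearly stationary points may also have to move, since they can fill a nonconvex feasible set. A convexification nevertheless exists.

**Theorem 4** (convexification of smooth programs). *Suppose (3.1) holds and $f=f_0+\delta_C$ is variationally convex at $\bar x$ for $0$. Then there is a change of variables $\Phi$ at $\bar x$ such that $f\circ\Phi^{-1}$ agrees near $\bar x$ with an lsc convex function.*

**Proof.** Take $\bar x=0$ and $f(0)=0$. From variational convexity we need only that $0$ is a local minimizer and that, for some $\rho>0$,
$$f(x')\ge f(x)+v\cdot(x'-x)\quad\text{for } x,x'\text{ near }0,\ v\in\hat\partial f(x),\ |v|\le\rho. \tag{3.2}$$

This inequality passes to partial minima. Write $x=(z,w)$ in orthogonal coordinates. Suppose $\psi$ is continuous, $\psi(0)=0$, $|\beta|\le\rho/2$, and
$$h(z):=f(z,\psi(z))+\beta\cdot\psi(z)\le f(z,w)+\beta\cdot w\quad\text{near }0. \tag{3.3}$$
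Then $v\in\hat\partial h(z)$ implies $(v,-\beta)\in\hat\partial f(z,\psi(z))$. Applying (3.2) with $x'=(z',\psi(z'))$ shows that $h$ satisfies (3.2) with $\rho/2$ in place of $\rho$.

*Removing equality constraints.* By (3.1), $F$ is transversal at $0$ to the affine hull of $K$. By (3.1) and convex separation, there is also a vector $d$ with $F(0)+\nabla F(0)d\in\operatorname{ri}K$.

Near $0$, the preimage of $\operatorname{aff}K$ is thus the graph of a $\mathcal C^1$ mapping $w=\psi(z)$ over its tangent space, and that space contains $d$. Condition (3.3) holds with $\beta=0$, and $h(z)=f(z,\psi(z))$ describes a problem of the same form. If $\Psi$ convexifies $h$, then $(z,w)\mapsto(\Psi(z),w-\psi(z))$ convexifies $f$. Replacing $f$ by $h$, and the range space by $\operatorname{aff}K$, we may assume
$$F(0)+\nabla F(0)d\in\operatorname{int}K. \tag{3.4}$$
If $0\in\operatorname{int}C$, then $\nabla f_0(0)=0$, and (3.2) makes $f_0$ convex near $0$. So assume $0$ is a boundary point of $C$. Rotate the coordinates so that $d$ is a positive multiple of $e_n$, and write $x=(z,t)$ with $t\in\mathbb R$.

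*The shape of the feasible set.* Let $x\in C$ be near $0$, let $d'$ be near $d$, and let $s>0$ be small. Then
$$F(x+sd')=(1-s)F(x)+s\,[F(x)+\nabla F(x)d'+o(1)]\in K.$$
Hence $C$ is locally the epigraph of a Lipschitz function $c(z)$ with $c(0)=0$ [15, 9.42].

This function is subsmooth at $0$. Indeed, let $v\in\partial c(z)$ and $x=(z,c(z))$. By [15, 6.14], $(v,-1)=\nabla F(x)^*y$ for some $y\in N_K(F(x))$. For a fixed $r>0$, the ball of radius $r$ about $F(x)+\nabla F(x)d$ lies in $K$, which gives $r|y|\le|d|$. For $x'=(z',c(z'))$ we then have
$$0\ge y\cdot(F(x')-F(x))\ge v\cdot(z'-z)-c(z')+c(z)-\varepsilon|z'-z|,$$
where $\varepsilon$ is arbitrarily small on a small enough neighborhood. This is (1.2).

*The case $\nabla f_0(0)\ne0$.* The vectors satisfying (3.4) form an open set of feasible directions at a local minimizer. Hence $\nabla f_0(0)\cdot d>0$, and
$$\Gamma(z,t)=(z,f_0(z,t))$$
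is a local $\mathcal C^1$ diffeomorphism. It takes $C$ to the epigraph of $h(z)=f_0(z,c(z))$.

The set $\Gamma(C)$ is described by the constraint mapping $F\circ\Gamma^{-1}$, which satisfies (3.4) for a positive multiple of $e_n$. By the preceding argument, $h$ is subsmooth at $0$. Condition (3.3) holds with $\psi=c$ and $\beta=0$. After passing to limits of regular subgradients, we see that $h$ satisfies (1.1), and it has a local minimum at $0$.

Theorem 2 gives $h=g\circ\Psi$ with $g$ convex. For $\Phi(z,t)=(\Psi(z),f_0(z,t))$ we obtain, near $0$,
$$f\circ\Phi^{-1}(z,t)=t+\delta_{\operatorname{epi}g}(z,t),$$
which is convex.

*The case $\nabla f_0(0)=0$.* Let $\lambda$ be a Lipschitz constant for $c$, and put $\beta=\rho/(4+4\lambda)$. Take a closed ball $X$ about $0$ on which (3.2) holds and $|\nabla f_0|\le\beta/2$. Define
$$g(x')=\max_{x\in C\cap X}\{f_0(x)+\nabla f_0(x)\cdot(x'-x)\},\qquad\Phi(x)=x+\beta^{-1}g(x)e_n.$$
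The function $g$ is convex and $(\beta/2)$-Lipschitz. It equals $f_0$ on $C\cap X$ by (3.2), because $\nabla f_0(x)\in\hat\partial f(x)$ there. So $\Phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$ that fixes $0$ and is increasing on vertical lines.

The function $g\circ\Phi^{-1}$ is convex. Indeed, $s-g(y-\beta^{-1}se_n)$ is strictly increasing in $s$ and vanishes at $s=g(\Phi^{-1}(y))$. So the epigraph of $g\circ\Phi^{-1}$ is the convex set
$$\{\,(y,s)\mid g(y-\beta^{-1}se_n)\le s\,\}.$$

Near $0$, the set $\Phi(C)$ is the epigraph of $h/\beta$, where $h(z)=f_0(z,c(z))+\beta c(z)$. Condition (3.3) holds, and $h$ has Lipschitz constant at most $2\beta(1+\lambda)=\rho/2$. Therefore all its regular subgradients near $0$ give affine supports. Passing to limits gives a support at every nearby point, so $h$ is convex near $0$. Thus $f\circ\Phi^{-1}=g\circ\Phi^{-1}+\delta_{\Phi(C)}$ is convex near $0$. □

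With $\mathcal C^2$ data and (3.1), a tilt-stable local minimizer is a point of variational strong convexity, by Poliquin and Rockafellar [13]; see also [14]. So near every tilt-stable local minimizer, a nonlinear, second-order cone or semidefinite program with $\mathcal C^2$ data satisfying (3.1) is a convex problem in bi-Lipschitz coordinates. Neither strict complementarity nor uniqueness of multipliers is needed.

Smooth coordinates are insufficient here too. Let $f$ be the function (1.5) with $a=3$, and minimize $t$ subject to $f(x)\le t$. This program in $\mathbb R^3$ has three quadratic constraints and satisfies (3.1). It is variationally convex at $0$. Indeed, a small subgradient $(v,\beta)$ at $(x,t)$ has $t=f(x)$ and $v/(1-\beta)\in\partial f(x)$, so (1.1) carries over from $f$.

For small $s$, its level set $\{(x,t)\mid f(x)\le t\le7s^2\}$ contains balls of radius $(3-o(1))s^2$ about $(\pm s,0,4s^2)$. The section of this set by the plane $x_1=0$ lies in a triangle of inradius $7(\sqrt2-1)s^2<2.9s^2$. The argument used for (1.5) now gives $m'/m\ge3/2.9$ for every convexifying change of variables. None of them can be a $\mathcal C^1$ diffeomorphism.
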